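\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sat}[1]{\llbracket #1 \rrbracket}
\newcommand{\img}[2]{\theta(#1)(#2)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\AP}{\mathcal{AP}}

\begin{document}

\title[A Short Completeness Proof for the Logic of Bounds]
{A Short Completeness Proof for the Logic of Bounds in Weighted Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Hansen, Larsen, Mardare and Pedersen axiomatized a modal logic of lower and upper
  bounds on the weights in a weighted transition system. We give a short,
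  self-contained proof of their theorem that every valid formula is derivable, together
  with the finite model property. The proof expresses both modalities through a single
  family of derived operators that turn disjunctions into conjunctions. The transitions
  of the model are then defined by one intersection, and the truth lemma is a chain of
  three equivalences. For a consistent formula with $n$ subformulae, the model has at
  most $2^n$ states and finitely many transitions.
\end{abstract}

\maketitle

\section{Introduction}

A weighted transition system (WTS) records how much of some resource each step of a
computation uses. Such quantities are seldom known exactly, so it is natural to specify
only bounds on them. The logic of Hansen, Larsen, Mardare and Pedersen \cite{HLMP18} has
two modalities for this purpose. The formula $L_r\varphi$ says that some transition leads
to $\varphi$ and that all such transitions have weight at least $r$. The formula
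$M_r\varphi$ says the same with ``at most $r$''. The main theorem of \cite{HLMP18} is that
a finitary axiomatic system derives every valid formula, and it is obtained by finding a
finite model for every consistent formula.

In this paper we give a simpler proof of that theorem, for the same language, semantics
and axioms. What makes $L_r$ and $M_r$ awkward is that each makes an existential and a
universal claim at once. We separate the two. For a set $I$ of the form $[r,\infty)$,
$[0,r]$ or $\emptyset$, the logic can already express
\[
  B_I\varphi: \quad \text{``every transition to $\varphi$ has its weight in $I$''},
\]
and the existential claim is just $\neg B_\emptyset\varphi$.

Two short lemmas about $B_I$ carry the proof. The first says that $B_I$ turns disjunctions
into conjunctions, and it involves no comparison of numbers. The second says that the
bounds asserted of one formula can be read back from their intersection, and it involves
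no second formula. We therefore give a transition every weight, from a fixed finite set,
that the asserted bounds allow. One calculation then proves the truth lemma for both
modalities and in both directions.

\subsection*{Related Work.}
The closest work is \cite{HLMP18}, whose Theorems 4.9 and 4.10 we reprove. That paper
extends \cite{HLMPX16} and is included in the thesis \cite{Ped18}; we know of no other
proof of its completeness theorem. Its argument restricts the language by granularity,
range and modal depth, shows that the resulting Lindenbaum algebra is finite, and defines
transitions between ultrafilters by three cases, supported by two lemmas. Its truth lemma
has a separate derivation for each direction of the $L_r$ case, to be repeated for $M_r$.
Our proof needs neither the restricted language and its algebra, nor the definition by
cases, nor the separate derivations. We keep two ideas from \cite{HLMP18}: weights are read
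off from the modal formulae about the characteristic formula of the target state, and one
extra weight is placed above all the indices. We use none of its results.

Maximal consistent sets and finite models built over subformulae are standard tools
\cite{BdRV01}. Operators that turn disjunctions into conjunctions are known as window or
sufficiency operators, and go back to Humberstone \cite{Hum83} and to Gargov, Passy and
Tinchev \cite{GPT87}; see \cite{DO01} for their algebra. Seen another way,
$B_I\neg\varphi$ is an ordinary box over the transitions whose weight is outside $I$, and
boxes indexed by numerical ranges are familiar from distance logics \cite{KSSWZ02}. Our
contribution is the observation that passing to these operators, with the empty set
counted as a bound, shortens the proof for the present axioms.

Schr\"oder \cite{Sch07} gives a general finite model construction for coalgebraic modal
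logics, in the light of which an exponential bound on the number of states is to be
expected. To obtain completeness of a given axiomatization from it, one must still prove
that the axioms are one-step complete. Our two lemmas play the role of that step, and we
do not need the general theory.

\section{Model}

We recall the models of \cite{HLMP18}. Fix a non-empty countable set $\AP$ of atomic
propositions.

\begin{defi}
  A \emph{weighted transition system} $\M = (S,\rightarrow,\ell)$ consists of a non-empty
  set $S$ of states, a relation
  ${\rightarrow} \subseteq S \times \mathbb{R}_{\geq 0} \times S$, and a labeling
  $\ell : S \to 2^{\AP}$. It is \emph{finite} if both $S$ and $\rightarrow$ are finite.
  For $s \in S$ and $T \subseteq S$, the \emph{image set} is
  \[
    \img{s}{T} = \{x \mid s \xrightarrow{x} t \text{ for some } t \in T\}.
  \]
  Its infimum and supremum are written $\theta^-(s)(T)$ and $\theta^+(s)(T)$, with the
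  convention that these are $-\infty$ and $\infty$, respectively, when the image set is
  empty.
\end{defi}

\section{Logic}

\begin{defi}
  Formulae are generated by
  \[
    \varphi,\psi ::= p \mid \neg\varphi \mid \varphi\land\psi \mid L_r\varphi \mid M_r\varphi
    \qquad (p \in \AP,\ r \in \mathbb{Q}_{\geq 0}).
  \]
  An atom $p$ holds at $s$ when $p \in \ell(s)$, the Boolean connectives are classical,
  and
  \[
    \M,s \models L_r\varphi \ \text{ iff } \ \theta^-(s)(\sat{\varphi}) \geq r,
    \qquad
    \M,s \models M_r\varphi \ \text{ iff } \ \theta^+(s)(\sat{\varphi}) \leq r,
  \]
  where $\sat{\varphi}$ is the set of states at which $\varphi$ holds. A formula is
  \emph{satisfiable} if it holds at some state of some WTS, and \emph{valid}, written
  $\models\varphi$, if it holds at every state of every WTS.
\end{defi}

The symbols $\bot$, $\lor$, $\to$ and $\leftrightarrow$ are the usual abbreviations, and an
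empty disjunction is $\bot$. The operators on which our proof rests are abbreviations too.

\begin{defi}
  A \emph{bound} is a set of the form $[r,\infty)$, $[0,r]$ or $\emptyset$, where
  $r \in \mathbb{Q}_{\geq 0}$. Put
  \[
    N_{[r,\infty)}\varphi = L_r\varphi, \qquad
    N_{[0,r]}\varphi = M_r\varphi, \qquad
    N_{\emptyset}\varphi = \bot,
  \]
  and, for every bound $I$,
  \[
    B_I\varphi = (L_0\varphi \to N_I\varphi).
  \]
\end{defi}

In this notation the two semantic clauses become one:
\begin{equation}\label{eq:sem}
  \M,s \models N_I\varphi
  \quad\text{iff}\quad
  \emptyset \neq \img{s}{\sat{\varphi}} \subseteq I.
\end{equation}
In particular $L_0\varphi$ says that $\img{s}{\sat{\varphi}}$ is non-empty, and so
$B_I\varphi$ says that $\img{s}{\sat{\varphi}} \subseteq I$.

\begin{exa}
  Let $s$ have exactly two transitions, one of weight $1$ to a state labeled $\{p_1\}$ and
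  one of weight $3$ to a state labeled $\{p_2\}$. At $s$, the formula $L_2 p_2$ holds, while
  $L_2\bot$ and $L_2(p_1 \lor p_2)$ both fail. Thus $L_2$ is neither monotone nor antitone.
  In contrast, $B_{[2,\infty)}\varphi$ holds at $s$ for every $\varphi$ that implies $p_2$.
\end{exa}

\section{Metatheory}

We first recall the axioms and see what they say about $B_I$. We then build the finite
model.

\subsection{Axiomatic System}

Table \ref{tab:axioms} lists the axioms and rules of \cite{HLMP18}. We write
$\vdash\varphi$, and call $\varphi$ a \emph{theorem}, if $\varphi$ can be obtained from these
axioms and instances of propositional tautologies by the three rules and modus ponens.

\begin{table}[ht]
  \centering
  \begin{tabular}{l l l}
    \hline
    (A1)    & $\vdash \neg L_0\bot$ & \\
    (A2)    & $\vdash L_{r+q}\varphi \to L_r\varphi$ & if $q>0$ \\
    (A2$'$) & $\vdash M_r\varphi \to M_{r+q}\varphi$ & if $q>0$ \\
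    (A3)    & $\vdash L_r\varphi \land L_q\psi \to L_{\min\{r,q\}}(\varphi\lor\psi)$ & \\
    (A3$'$) & $\vdash M_r\varphi \land M_q\psi \to M_{\max\{r,q\}}(\varphi\lor\psi)$ & \\
    (A4)    & $\vdash L_r(\varphi\lor\psi) \to L_r\varphi \lor L_r\psi$ & \\
    (A5)    & $\vdash \neg L_0\psi \to (L_r\varphi \to L_r(\varphi\lor\psi))$ & \\
    (A5$'$) & $\vdash \neg L_0\psi \to (M_r\varphi \to M_r(\varphi\lor\psi))$ & \\
    (A6)    & $\vdash L_{r+q}\varphi \to \neg M_r\varphi$ & if $q>0$ \\
    (A7)    & $\vdash M_r\varphi \to L_0\varphi$ & \\
    (R1)    & ${\vdash \varphi\to\psi} \implies {\vdash L_r\psi \land L_0\varphi \to L_r\varphi}$ & \\
    (R1$'$) & ${\vdash \varphi\to\psi} \implies {\vdash M_r\psi \land L_0\varphi \to M_r\varphi}$ & \\
    (R2)    & ${\vdash \varphi\to\psi} \implies {\vdash L_0\varphi \to L_0\psi}$ & \\
    \hline
  \end{tabular}
  \medskip
  \caption{The axiomatic system, with $q,r \in \mathbb{Q}_{\geq 0}$.}
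  \label{tab:axioms}
\end{table}

A set of formulae is \emph{consistent} if no finite conjunction of its members has a
derivable negation, and a formula $\varphi$ is consistent if $\{\varphi\}$ is. We use the
following purely propositional facts about maximal consistent sets (MCSs)
\cite[Section 4.2]{BdRV01}. Every consistent formula lies in an MCS. An MCS contains all
theorems, contains $\neg\varphi$ iff it omits $\varphi$, and contains $\varphi\land\psi$ iff
it contains both conjuncts. Consequently, a formula that lies in every MCS is a theorem.

The original modalities can be recovered from the operators $B_I$. The formula
$\neg B_\emptyset\varphi$ is propositionally equivalent to $L_0\varphi$, and
$N_I\varphi \to L_0\varphi$ is a tautology or an instance of A2 or A7. Hence
\begin{equation}\label{eq:syn}
  \vdash N_I\varphi \leftrightarrow (\neg B_\emptyset\varphi \land B_I\varphi).
\end{equation}
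Our first lemma mirrors the fact that a union is contained in $I$ exactly when each of its
terms is.

\begin{lem}[Disjunctions]\label{lem:or}
  Let $u$ be an MCS and $I$ a bound. If
  $\vdash \psi \leftrightarrow (\psi_1 \lor \dots \lor \psi_k)$, where $k \geq 0$, then
  \[
    B_I\psi \in u \quad\text{iff}\quad B_I\psi_i \in u \text{ for all } i.
  \]
\end{lem}
\begin{proof}
  It suffices to show that $D = \{\alpha \mid B_I\alpha \in u\}$ is an ideal, that is, has
  the three properties below. We may use R1, A3 (with $q=r$) and A5 with $N_I$ in place of
  $L_r$: for $I=[0,r]$ these are the primed versions, and for $I=\emptyset$ they are
  trivial.
  \begin{enumerate}
    \item[(i)] \emph{$\bot \in D$.} This follows from A1.
    \item[(ii)] \emph{If $\vdash\alpha\to\beta$ and $\beta \in D$, then $\alpha \in D$.}
      Suppose $L_0\alpha \in u$. Then $L_0\beta \in u$ by R2, so $N_I\beta \in u$, and so
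      $N_I\alpha \in u$ by R1.
    \item[(iii)] \emph{If $\alpha,\beta \in D$, then $\alpha\lor\beta \in D$.}
      If $u$ contains neither $L_0\alpha$ nor $L_0\beta$, then
      $L_0(\alpha\lor\beta) \notin u$ by A4, and we are done. Otherwise, as (ii) lets us
      swap the disjuncts, we may assume $L_0\alpha \in u$, so that $N_I\alpha \in u$. Since
      $\beta \in D$, the set $u$ contains $\neg L_0\beta$ or $N_I\beta$. Then
      $N_I(\alpha\lor\beta) \in u$ by A5 or A3, respectively. \qedhere
  \end{enumerate}
\end{proof}

Soundness plays no part in the completeness proof. We record it for use in Section
\ref{sec:sat}.

\begin{thm}[Soundness]\label{thm:sound}
  Every theorem is valid.
\end{thm}
\begin{proof}
  Fix a state, and let $E$ and $F$ be its image sets for $\sat{\varphi}$ and $\sat{\psi}$.
  The image sets for $\sat{\bot}$ and $\sat{\varphi\lor\psi}$ are $\emptyset$ and $E \cup F$.
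  By \eqref{eq:sem}, this gives A1, A3, A3$'$, A4, A5 and A5$'$. Each of A2, A2$'$ and A7
  follows from an inclusion between two bounds, and A6 from the disjointness of two bounds.
  If $\varphi\to\psi$ is valid then $E \subseteq F$, so the three rules preserve validity.
\end{proof}

\subsection{Finite Model Property and Completeness}

Fix a consistent formula $\rho$. We associate four finite sets with it:
\begin{itemize}
  \item $\Sigma$, the set of subformulae of $\rho$;
  \item $Q$, consisting of $0$ and the indices of the modalities in $\rho$;
  \item $\I$, consisting of $\emptyset$ and the bounds $[r,\infty)$ and $[0,r]$ with
    $r \in Q$;
  \item $X = Q \cup \{1 + \max Q\}$, from which all weights will be taken.
\end{itemize}
For an MCS $u$ and any formula $\varphi$, the weights that $u$ allows on transitions to
$\varphi$ are
\[
  W(u,\varphi) = X \cap \bigcap \{I \in \I \mid B_I\varphi \in u\}.
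\]
Our second lemma says that this set obeys no bounds in $\I$ beyond those imposed on it.

\begin{lem}[Weights]\label{lem:weights}
  For every MCS $u$, formula $\varphi$ and bound $J \in \I$,
  \[
    W(u,\varphi) \subseteq J \quad\text{iff}\quad B_J\varphi \in u.
  \]
\end{lem}
\begin{proof}
  The implication from right to left holds by definition. For the converse, we assume
  $W(u,\varphi) \subseteq J$ and $L_0\varphi \in u$, and show $N_J\varphi \in u$. Let $a$ be
  the greatest $r \in Q$ with $L_r\varphi \in u$. Let $b$ be the least $r \in Q$ with
  $M_r\varphi \in u$, or $1+\max Q$ if there is none. Since $L_0\varphi \in u$, we have
  $B_I\varphi \in u$ iff $N_I\varphi \in u$, and therefore $W(u,\varphi) = X \cap [a,b]$. By
  A6, $a \leq b$. So $a$ and $b$ lie in $J$, and in particular $J \neq \emptyset$.

  If $J = [r,\infty)$, then $r \leq a$, and $L_r\varphi \in u$ by A2. If $J = [0,r]$, then
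  $b \leq r \leq \max Q$, so $M_b\varphi \in u$, and $M_r\varphi \in u$ by A2$'$.
\end{proof}

We now define the model. Call two MCSs equivalent if they contain the same members of
$\Sigma$, and let $S$ consist of one MCS from each equivalence class. Then
$1 \leq |S| \leq 2^{|\Sigma|}$. The \emph{characteristic formula} of $v \in S$ is
\[
  \chi_v = \bigwedge_{\sigma \in \Sigma \cap v} \sigma \ \land
           \bigwedge_{\sigma \in \Sigma \setminus v} \neg\sigma .
\]
An MCS contains $\chi_v$ exactly when $v$ represents its class. For $\psi \in \Sigma$, every
MCS therefore contains both sides of the following equivalence or neither, so
\begin{equation}\label{eq:dnf}
  \vdash \psi \leftrightarrow \bigvee \{\chi_v \mid v \in S,\ \psi \in v\}.
\end{equation}
Let $\M_\rho = (S,\rightarrow,\ell)$, where $\ell(u) = \AP \cap u$ and
\[
  u \xrightarrow{x} v \quad\text{iff}\quad x \in W(u,\chi_v).
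\]
This is a finite WTS, because $S$ and $X$ are finite.

\begin{lem}[Truth lemma]\label{lem:truth}
  For all $\varphi \in \Sigma$ and $u \in S$, we have $\M_\rho,u \models \varphi$ iff
  $\varphi \in u$.
\end{lem}
\begin{proof}
  We use induction on $\varphi$. Atoms are covered by the definition of $\ell$, and Boolean
  connectives by the properties of MCSs. Any other $\varphi \in \Sigma$ is $N_J\psi$ with
  $J \in \I$ and $\psi \in \Sigma$, and by the induction hypothesis
  $\sat{\psi} = \{v \in S \mid \psi \in v\}$. For every $I \in \I$,
  \begin{align*}
    \img{u}{\sat{\psi}} \subseteq I
      &\iff W(u,\chi_v) \subseteq I \text{ for all } v \in \sat{\psi}
        && \text{(definition of $\rightarrow$)} \\
      &\iff B_I\chi_v \in u \text{ for all } v \in \sat{\psi}
        && \text{(Lemma \ref{lem:weights})} \\
      &\iff B_I\psi \in u
        && \text{(Lemma \ref{lem:or} and \eqref{eq:dnf}).}
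  \end{align*}
  Take $I = \emptyset$ and $I = J$. By \eqref{eq:sem}, $N_J\psi$ holds at $u$ iff
  $B_\emptyset\psi \notin u$ and $B_J\psi \in u$. By \eqref{eq:syn}, this is equivalent to
  $N_J\psi \in u$.
\end{proof}

Both of the theorems we set out to prove follow at once.

\begin{thm}[Finite model property]\label{thm:fmp}
  A consistent formula $\rho$ with $n$ subformulae holds at some state of a finite WTS with
  at most $2^n$ states and with all weights in $X$.
\end{thm}
\begin{proof}
  Some MCS contains $\rho$, and as $\rho \in \Sigma$, so does its representative $u \in S$.
  Lemma \ref{lem:truth} gives $\M_\rho,u \models \rho$.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
  For every formula $\varphi$, if $\models\varphi$ then $\vdash\varphi$.
\end{thm}
\begin{proof}
  If $\varphi$ is not a theorem, then $\neg\varphi$ is consistent. By Theorem \ref{thm:fmp},
  $\neg\varphi$ is satisfiable, so $\varphi$ is not valid.
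\end{proof}

\section{Satisfiability}\label{sec:sat}

Since Theorem \ref{thm:fmp} limits the weights as well as the states, it also yields the
decidability result of \cite{HLMP18} by a bounded search.

\begin{cor}
  It is decidable whether a given formula is satisfiable.
\end{cor}
\begin{proof}
  Given $\rho$, compute $n$ and $X$ from its syntax. If $\rho$ is satisfiable, then it is
  consistent by Theorem \ref{thm:sound}, and so it has a model as in Theorem \ref{thm:fmp}.
  Up to isomorphism, and ignoring atoms that do not occur in $\rho$, there are finitely many
  WTSs with at most $2^n$ states and weights in $X$. Their weights are rational, so we can
  list them and evaluate $\rho$ at every state of each.
\end{proof}

\section{Concluding Remarks}

We have proved completeness and the finite model property for the logic of bounds by
treating a lower bound, an upper bound and the absence of a transition as three instances
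of one statement, namely that an image set is contained in a bound. This also explains the
division of labor among the axioms. Axioms A2 and A7 recover the modalities from the
operators $B_I$. Axioms A2, A2$'$ and A6 describe the order of the weights and give Lemma
\ref{lem:weights}. All the remaining axioms and rules serve only to prove Lemma
\ref{lem:or}.

As in \cite{HLMP18}, completeness concerns single formulae. It cannot extend to arbitrary
sets of premises for this system: the set
$\{L_q p \mid q \in \mathbb{Q},\ 0 \leq q < 1\} \cup \{\neg L_1 p\}$ has no model, yet it is
consistent because each of its finite subsets has one.

\end{document}
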